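# Iterative Weighting Finds the Minimum-Rank Separator at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier of $n\times m$ images whose weight matrix has rank $k$ has about $k(n+m)$ parameters. Wolf, Jhuang and Hazan proposed to find such classifiers by training an SVM, rescaling the data by the singular values of the solution, and repeating. The two problems they posed are non-convex, and it has not been known whether a scheme of this kind solves them.

We prove that one does, for images that are drawn from any sub-Gaussian distribution, perturbed by white Gaussian noise, and then labeled by an unknown hyperplane. Suppose there are $N$ examples and the normalized hyperplane has rank $k$, with $k$-th singular value at least $Ck(n+m)/N$. Then $O(\log\log N)$ convex programs yield a separator of exactly minimum rank, with nearly the largest margin possible at that rank. The threshold on the singular value is optimal up to the constant.

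With no condition on the singular values, and without knowing $k$, the method returns a separator whose rank is within a constant factor of the minimum. Its test error is $O(k(n+m)/N)$, which is the minimax rate, with no logarithmic factor.

## 1. Introduction

An image is a matrix, and so is the weight vector of a linear classifier of images. Wolf, Jhuang and Hazan [20] showed that restricting this matrix to rank $k$ lowers the VC dimension from $nm+1$ to about $k(n+m)$. They posed two training problems: maximize the margin at a given rank, and minimize the rank of a separating hyperplane. For the second they proposed an iterative weighting algorithm, modeled on the feature selection method AROM [19].

Their VC bound applies to a low-rank separator once one has been found. It leaves open whether weighting finds one, and whether the classifier it computes generalizes as well as the parameter count suggests. The usual convex relaxation does not settle this. In compressed sensing the data are linear equations, and the relaxation often returns the sparsest solution exactly. Labels give only inequalities, and a convex penalty then trades structure for margin. For example, the maximum $\ell_1$-margin classifier has error of order $N^{-1/3}$ in high dimensions, even for a sparse target [17].

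In this work we show that weighting removes this loss. Our algorithm has two stages. The first trains a trace-norm SVM and rescales the rows and columns of the data by the singular values of the solution. For a rank-$k$ target, its error after $t$ rounds is at most

$$C\left(\frac{k(n+m)}{N}\right)^{1-(2/3)^t}.$$

The exponents are $1/3,\ 5/9,\ 19/27,\dots$, and the optimal rate is reached in $O(\log\log N)$ rounds. Every round uses the same sample, and no initial guess is needed.

The second stage trains Euclidean SVMs on the tangent space of the rank-$k$ matrices. It removes the remaining small singular values at a quadratic rate while keeping every training example correctly classified. Together, the two stages solve the rank minimization problem exactly and the margin problem up to a factor that tends to one (Theorems 3 and 4).

### 1.1. Related Work

Finding the sparsest separating hyperplane is hard to approximate in the worst case [1], and so is rank minimization over finite fields [10]. Our results concern random data, with a Gaussian perturbation as in smoothed analysis [3].

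Weighting by the previous solution underlies AROM [19], the log-det heuristic [9] and reweighted $\ell_1$ minimization [5]. Our first stage is a form of the log-det heuristic. It takes its smoothing constant from an order statistic of the iterate, an idea due to Daubechies *et al.* [8]. Zhang [22] proved that multi-stage relaxation reduces the bias of the Lasso in regression. Kümmerle *et al.* [11] recently proved global linear convergence of reweighted least squares for matrices. Their constraints are equations, under a condition that already makes the convex relaxation exact.

For classification, convex programs give errors that decay as a fractional power of $1/N$ [7, 14, 17]. The exponent of our first round is the one found for vectors in [7, 17]. Other algorithms reach the rate $1/N$ up to logarithmic factors. These include iterative hard thresholding for sparse targets and Gaussian data [13], its extension to low-rank targets [6], and localization for sparse targets and isotropic log-concave data [21]. The closest result is that of Chen and Yuan [6].

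These algorithms are given the sparsity or the rank, and their guarantees concern distance to the target. They do not show that the output separates the sample. To our knowledge, no efficient algorithm was known to find a separator of minimum rank at the optimal sample size, even for standard Gaussian images.

Our generalization bound localizes near the decision boundary, as in [2]. Our second stage is a variant of Newton's method for systems of inequalities [15]. The main new ingredient is Claim 2. It shows that the random inequalities are well conditioned, with dimension-free constants, once the direction of the target is stretched by $N/(k(n+m))$.

## 2. Generalization of a nearly low-rank separator

Assume $n\le m$ and put $p=n+m$. We write $\langle A,B\rangle=tr(A^\top B)$, $|A|$ for the Frobenius or Euclidean norm, and $|A|_*$ for the trace norm. The matrix $[A]_k$ is a best approximation of $A$ of rank at most $k$, obtained by truncating its SVD.

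An image is $X=S+G$, where $G$ has independent $N(0,1)$ entries. The scene $S$ is independent of $G$, has mean $\mu$, and has any distribution satisfying

$$\mathbb E\exp\left(\langle E,S-\mu\rangle^2/\kappa^2\right)\le 2\qquad\text{whenever }|E|=1 .$$

The label is $y=\text{sign}(\langle W^*,X\rangle-b^*)$, where $|W^*|=1$ and $|\langle W^*,\mu\rangle-b^*|\le\kappa$. The target $W^*$ may have any rank. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\tau_k=|W^*-[W^*]_k|$.

We observe $N\ge p$ independent examples. The letters $C,c$ denote positive constants that depend only on $\kappa$ and may change from line to line. A matrix $W$ is a *separator*, with offset $b$, if

$$y_i(\langle W,X_i\rangle-b)\ge1,\qquad i=1,\dots,N.$$

Its *error* is the probability that it misclassifies a fresh example. Offsets are free in all our programs, so we may assume $\mu=0$.

Put $Z_i=y_i(X_i-b^*W^*)$ and $\gamma_i=\langle W^*,Z_i\rangle=|\langle W^*,X_i\rangle-b^*|$. Let $Z(E)\in\mathbb R^N$ have entries $\langle E,Z_i\rangle$. With $a=\langle W,W^*\rangle$ we have

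$$y_i(\langle W,X_i\rangle-b)=\langle W,Z_i\rangle+y_i(ab^*-b).\tag{1}$$

Thus $W$ is a separator if $Z(W)\ge\mathbf 1$ entrywise. Also, adding a matrix $D$ with $Z(D)\ge0$ to a separator gives a separator.

Let $X^\perp$ be the component of $X$ orthogonal to $W^*$. Conditionally on $S$ and $X^\perp$, the score $\langle W^*,X\rangle-b^*$ is Gaussian with variance one. In particular, the conditional density of $\gamma$ is at most one.

For an integer $1\le q\le N/p$, put $\Lambda_q=N/(qp)$. Define a norm on $\mathbb R^N$ by letting $\|v\|_q$ be the least $t\ge 0$ such that

$$|v_i|\le t\Lambda_q\gamma_i+u_i\ \text{ for all } i,\qquad\text{for some } u \text{ with } |u|\le t\sqrt{qp}.$$

This norm tolerates large entries on examples far from the boundary. By Cauchy–Schwarz,

$$\langle\alpha,v\rangle\le\nu_q(\alpha)\|v\|_q,\qquad\text{where }\ \nu_q(\alpha)=\sqrt{qp}\,|\alpha|+\Lambda_q\sum_i\gamma_i|\alpha_i|.\tag{2}$$

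We use two facts about low-rank matrices. First, the unit matrices of rank at most $r$ have an $\epsilon$-net of size at most $(9/\epsilon)^{(p+1)r}$ [4]. Second, let $H_r=(W^*-[W^*]_r)/\tau_r$, or $H_r=0$ if $\tau_r=0$. If $E=L+tW^*$ with $rank(L)\le r$, then $|t|\tau_r\le|E|$ by the definition of $\tau_r$. Hence

$$E=L'+t'H_r,\qquad rank(L')\le2r,\quad|L'|\le2|E|,\quad|t'|\le|E|.\tag{3}$$

**Claim 1.** *Let $1\le q\le N/p$. With probability at least $1-Ce^{-qp}$ we have $\|\mathbf 1\|_q\le C$, and $\|Z(E)\|_q\le C|E|$ for every $E=L+tW^*$ with $rank(L)\le2q$ and $t\in\mathbb R$.*

**Proof:** Write $d=qp$ and $\Lambda=\Lambda_q\ge1$, and fix a unit matrix $E$. Then $\langle E,Z_i\rangle=\langle E,W^*\rangle\gamma_i+y_i\zeta_i$, where $\zeta_i=\langle E,X_i^\perp\rangle$ is sub-Gaussian. The bound on the conditional density of $\gamma$ gives

$$\mathbb E\exp\left(c(|\zeta|-\Lambda\gamma)_+^2\right)\le1+\frac{\mathbb E\big[|\zeta|e^{c\zeta^2}\big]}{\Lambda}\le1+\frac C\Lambda .$$

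By independence and Markov's inequality, $\sum_i(|\zeta_i|-\Lambda\gamma_i)_+^2\le Kd$ except with probability $e^{(C-cK)d}$. On this event $\|Z(E)\|_q\le2+\sqrt K$. The same calculation with $\zeta_i=1$ bounds $\|\mathbf 1\|_q$.

Take $K$ to be a large constant. Apply the bound to $H_{2q}$ and to a $1/4$-net of the unit matrices of rank at most $4q$. Let $s$ be the supremum of $\|Z(E)\|_q$ over all unit matrices of rank at most $4q$. The difference between such a matrix and its nearest net point is a sum of two orthogonal matrices of rank at most $4q$. Therefore $s\le C+s\sqrt2/4$, and $s\le C$. Now apply (3). □

Let $\mathcal L_q$ be the set of matrices $L+R$ with $rank(L)\le q$ and $|R|_*\le\sqrt q$.

**Theorem 1** (Generalization)**.** *There is a constant $c_1>0$ for which the following holds with probability at least $1-Ce^{-cp}$. For every $1\le q\le c_1N/p$ and every separator $W\in\mathcal L_q$ with offset $b$, the number $a=\langle W,W^*\rangle$ is positive and*

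$$1+|W-aW^*|+|b-ab^*|\le Ca\,\frac{qp}N .\tag{4}$$

*The error of every such separator is at most $Cqp/N$.*

**Proof:** Fix $q$. We will choose a small constant $\epsilon$ with $1/\epsilon$ an integer, and then a large integer constant $K\ge5$. Put $r=q/\epsilon^2$, $d=Krp$ and $\Lambda=N/d$. The constant $c_1$ is chosen so that $\Lambda\ge1$.

Call a triple $(D,\beta,\rho)$ admissible if

$$D\in\mathcal L_q+\mathbb RW^*,\qquad D\perp W^*,\qquad \rho\ge0,\qquad |D|+|\beta|+\rho=1 .$$

Associate with it the vector $v_i=\rho-\langle D,Z_i\rangle-y_i\beta$. We show that every admissible triple has an index $i$ with $v_i\ge c$ and $\gamma_i\le1/\Lambda$.

*A fixed triple.* Put $\zeta=\langle D,X\rangle+\beta$, so that $v=\rho-y\zeta$. With probability at least $3/4$ we have $|\zeta|\ge c(|D|+|\beta|)$. If $|\beta|\ge4\sqrt{\kappa^2+1}\,|D|$, this follows from Chebyshev's inequality. Otherwise it follows from $\Pr(|\zeta|\le|D|/4)\le1/4$, which holds because of the Gaussian noise. Also, $|\langle W^*,S\rangle|\le2\kappa$ with probability at least $3/4$.

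Both events are determined by $S$ and $X^\perp$. When both hold, the conditional density of the score is at least $c$ on $[-1,1]$. So with probability at least $c/\Lambda$ the score lies within $1/\Lambda$ of zero, with sign opposite to that of $\zeta$. Hence, for some constant $c_2$,

$$\Pr(v_i\ge c_2,\ \gamma_i\le1/\Lambda)\ge c_2/\Lambda .$$

By Chernoff's bound there are at least $c_2d/2$ such indices, except with probability $e^{-c_2d/8}$.

*All triples.* Write $D=L+R+tW^*$ with $rank(L)\le q$ and $|R|_*\le\sqrt q$. Split the SVD of $R$ into consecutive blocks $R_0,R_1,\dots$ of $r$ terms each. Every singular value in a block is at most the average of those in the preceding block, so

$$\sum_{j\ge1}|R_j|\le|R|_*/\sqrt r\le\epsilon .$$

By (3), $L+R_0+tW^*=L'+t'H_{2r}$ with $rank(L')\le4r$, $|L'|\le4$ and $|t'|\le2$.

Partition the admissible triples into at most $(C/\epsilon)^{Crp}$ classes, within which each of $L',t',\beta,\rho$ varies by at most $\epsilon$. This partition does not depend on the sample. By Claim 1, two triples in the same class satisfy $\|v-v'\|_{Kr}\le C\epsilon$, where $C$ does not depend on $K$ or $\epsilon$.

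Choose one representative in each class. For $K$ large in terms of $\epsilon$, all representatives have $c_2d/2$ good indices, except with probability $e^{-cd}$. On these indices $|v_i-v_i'|\le C\epsilon+u_i$, with $|u|\le C\epsilon\sqrt d$. At one of them $u_i\le C\epsilon\sqrt{2/c_2}$. For small $\epsilon$, every admissible triple therefore has an index with $v_i\ge c_2/2$ and $\gamma_i\le1/\Lambda$.

*Conclusion.* Given a separator, let $s$ be the left side of (4). The triple $(W-aW^*,\ ab^*-b,\ 1)/s$ is admissible, and (1) gives $v_i\le a\gamma_i/s$ for all $i$. Thus $a/s\ge c_2\Lambda/2$, which proves (4).

A fresh example is misclassified only if $a\gamma\le|\langle W,X^\perp\rangle+ab^*-b|$. By the density bound, this has probability at most

$$\mathbb E\,|\langle W,X^\perp\rangle+ab^*-b|\,/a\le Cs/a .$$

Finally, sum the failure probabilities over $q$. □

### 2.1. Correcting the margins

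The next claim shows that any deficit in the margins can be repaired. The repair consists of a small matrix from a prescribed subspace and a multiple of any good approximation of the target. We write $P_F$ for the orthogonal projection onto a subspace $F$.

**Claim 2.** *There are constants $0<c_0\le1$ and $C_0$ with the following property. Let $1\le q\le N/p$, and let $F$ be a fixed subspace of dimension at least $qp/2$ whose elements have rank at most $2q$. With probability at least $1-Ce^{-cqp}$, the conclusion below holds for all matrices $M$ and subspaces $F'$ such that*

- *$rank(M)\le2q$ and $|M-W^*|\le c_0/\Lambda_q$;*
- *for every unit $E\in F$, the matrix $E-P_{F'}E$ has rank at most $2q$ and norm at most $c_0$.*

*For every $v\in\mathbb R^N$ there is $R\in F'$ with*

$$|R|\le C_0\|v\|_q\qquad\text{and}\qquad Z\big(R+C_0\Lambda_q\|v\|_qM\big)\ge v .$$

**Proof:** Write $d=qp$, $\Lambda=\Lambda_q$, $\nu=\nu_q$ and $Z_\alpha=\sum_i\alpha_iZ_i$. We first prove that

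$$\nu(\alpha)\le C\big(|P_FZ_\alpha|+\Lambda\langle W^*,Z_\alpha\rangle\big)\qquad\text{for all }\alpha\ge0 .\tag{5}$$

Note that $\langle W^*,Z_\alpha\rangle=\langle\alpha,\gamma\rangle$. For a small constant $\epsilon$, let

$$\mathcal K=\{\alpha\ge0:\ |\alpha|=1,\ \Lambda\langle\alpha,\gamma\rangle\le\epsilon^6\sqrt d\}.$$

For nonnegative unit vectors outside $\mathcal K$, the second term of (5) suffices. It remains to show that $|P_FZ_\alpha|\ge\sqrt d/8$ on $\mathcal K$.

Put $z_i=\epsilon^{-4}\Lambda\gamma_i$. The independent variables $e^{-z_i^2/2}$ lie in $[0,1]$, and their sum has mean at most $\sqrt{\pi/2}\,\epsilon^4d$. By Chernoff's bound the sum is at most $3\epsilon^4d$, except with probability $e^{-c\epsilon^4d}$. Condition on scenes and scores for which this holds. This fixes the set $\mathcal K$.

Let $h$ be a standard Gaussian vector in $\mathbb R^N$. For $\alpha\in\mathcal K$,

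$$\langle h,\alpha\rangle=\langle h-z,\alpha\rangle+\langle z,\alpha\rangle\le|(h-z)_+|+\epsilon^2\sqrt d .$$

Since $\mathbb E(h_i-z_i)_+^2\le e^{-z_i^2/2}$, the Gaussian width $w=\mathbb E\sup_{\mathcal K}\langle h,\alpha\rangle$ is at most $3\epsilon^2\sqrt d$. Sudakov's inequality [18] states that a set of width $w$ has an $\epsilon$-net of size at most $e^{Cw^2/\epsilon^2}$. So $\mathcal K$ has an $\epsilon$-net of size at most $e^{C\epsilon^2d}$.

For a fixed unit $\alpha$, the projection of $Z_\alpha$ onto $F\cap(W^*)^\perp$ is a shifted standard Gaussian vector. Its dimension is at least $d/2-1\ge d/4$, since the claim is vacuous for bounded $d$. A shift can only lower the Gaussian measure of a centered ball. The lower tail of the $\chi^2$ distribution therefore gives $|P_FZ_\alpha|\ge\sqrt d/4$, except with probability $e^{-cd}$. For small $\epsilon$ this holds on the whole net.

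If $\alpha'$ is the net point nearest to $\alpha\in\mathcal K$, then Claim 1 and (2) give

$$|P_FZ_{\alpha-\alpha'}|\le C\nu(\alpha-\alpha')\le C(\epsilon+2\epsilon^6)\sqrt d\le\sqrt d/8 .$$

This proves (5).

By Claim 1 and (2) again, replacing $F$ by $F'$ and $W^*$ by $M$ lowers the right side of (5) by at most $Cc_0\nu(\alpha)$. For small $c_0$ we obtain

$$\nu(\alpha)\le C_0\big(|P_{F'}Z_\alpha|+\Lambda\langle M,Z_\alpha\rangle\big)\qquad\text{for all }\alpha\ge0 .$$

Combining this with (2), every probability vector $\alpha$ satisfies

$$\max_{R\in F',\ |R|\le C_0\|v\|_q}\big\langle\alpha,\ Z(R+C_0\Lambda\|v\|_qM)-v\big\rangle\ge0 .$$

The minimax theorem [16] provides a single $R$ that works for all $\alpha$. □

We apply Claim 2 to two kinds of subspace. The first is $F_q$, the matrices supported on the first $q\le n$ rows, which has dimension $qm\ge qp/2$. The second is the tangent space at a matrix $M$ of rank $q$,

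$$T(M)=\{V:\ PVQ=0\},$$

where $P$ and $Q$ project onto the orthogonal complements of the column and row spaces of $M$. Its dimension is $q(p-q)\ge qp/2$, and its elements have rank at most $2q$.

From now on we work on the event that all of the following hold:

- Claim 1 and Theorem 1 hold for all $q$ in their ranges.
- Claim 2 holds for each $F_q$ and each $T([W^*]_q)$ to which it applies.
- Both labels occur, and $\max_i|X_i|\le CN$.

The last bound follows from the standard estimate $\Pr(|X|>C(\sqrt{nm}+t))\le2e^{-t^2}$ for sub-Gaussian vectors. The whole event has probability at least $1-Ce^{-cp}$. **Theorems 2, 3 and 4 hold simultaneously on this event.**

## 3. Rank-k SVM

We consider the hard-margin form of the first problem of [20].

**Problem 1** (Rank $k$ SVM)**.** *Among the separators of rank at most $k$, minimize $|W|$.*

In this section $k$ is given, and we put

$$\lambda=\frac N{kp},\qquad t_N=\lceil2\log_2\log_2N\rceil+2 .$$

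Every step below is an SVD, or a linear, quadratic or semidefinite program of polynomial size. We count these as exact operations, except that the semidefinite programs need only be solved within a factor of two.

### 3.1. Iterative weighting algorithm

Start with $A=I_n$ and $B=I_m$. For $t=1,\dots,t_N$:

1. Find a separator $\widetilde W$ of the rescaled images $AX_iB$ whose trace norm is within a factor of two of the minimum.
2. Put $W_t=A\widetilde WB$, which is a separator of the original images.
3. If $rank(W_t)\le2k$, stop and let all later iterates equal $W_t$. Otherwise let $\theta$ be the $(2k+1)$-th singular value of $W_t$.
4. Put $A=\big(I+(W_tW_t^\top)^{1/2}/\theta\big)^{1/2}$ and $B=\big(I+(W_t^\top W_t)^{1/2}/\theta\big)^{1/2}$.

Step 1 minimizes $|A^{-1}WB^{-1}|_*$ over the separators $W$ of the original images. The weights make the target cheaper in this norm. The next SVM can then afford a larger multiple of the target, which leaves fewer examples inside the margin.

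**Theorem 2** (Rate of iterative weighting)**.** *Assume $\tau_k\le1/\lambda$. For each $1\le t\le t_N$, the error of $W_t$ is at most $C\lambda^{-1+(2/3)^t}$. If $\lambda\ge C$, then $W=W_{t_N}$ satisfies*

$$1+|W-aW^*|\le Ca/\lambda,\qquad a=\langle W,W^*\rangle .\tag{6}$$

**Proof:** The error bound is trivial for bounded $\lambda$, so assume that $\lambda$ is large. Put $x_0=\lambda$ and $x_t=Kx_{t-1}^{2/3}$, for a constant $K\ge1$ chosen below. When $\lambda\ge K^3$ we have $1\le x_t\le\lambda$ and $x_t\le K^3\lambda^{(2/3)^t}$.

We prove by induction that $W_t\in\mathcal L_{q_t}$ for some $q_t\le Ckx_{t-1}^{2/3}$, with $C$ independent of $K$. For large $\lambda$ this $q_t$ is in the range of Theorem 1. For a suitable $K$, that theorem then bounds the error of $W_t$ by $x_t/\lambda$ and gives

$$1+|W_t-a_tW^*|\le a_tx_t/\lambda,\qquad a_t=\langle W_t,W^*\rangle .\tag{7}$$

Since $x_{t_N}\le2K^3$, both assertions follow.

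If the algorithm has already stopped, then $W_t\in\mathcal L_{2k}$. Otherwise let $A,B$ be the weights used in round $t$, and write $x=x_{t-1}$.

*The weighted cost of the target.* We claim that

$$\big|A^{-1}[W^*]_kB^{-1}\big|_*\le4\sqrt k\,x/\lambda .\tag{8}$$

For $t=1$ the left side is at most $\sqrt k$. For $t>1$, put $\Delta=W_{t-1}-a_{t-1}[W^*]_k$. By (7) and the bound on $\tau_k$, we have $|\Delta|\le2a_{t-1}x/\lambda$. The singular values of $W_{t-1}$ beyond the first $k$ have squared sum at most $|\Delta|^2$, so $\theta\le|\Delta|/\sqrt k$.

A singular value $s$ of $W_{t-1}$ becomes $\theta s/(s+\theta)\le\theta$ in $A^{-1}W_{t-1}B^{-1}$. The matrices $A^{-1}$ and $B^{-1}$ are contractions. The sum of the $k$ largest singular values is a norm, and it equals the trace norm on matrices of rank at most $k$. Hence

$$a_{t-1}\big|A^{-1}[W^*]_kB^{-1}\big|_*\le k\theta+\sqrt k\,|\Delta|\le2\sqrt k\,|\Delta| ,$$

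which gives (8).

*A cheap separator.* Let $q=\lceil kx^{2/3}/c_0\rceil$. If $q>n$, then $W_t\in\mathcal L_q$ trivially. Otherwise $1\le\Lambda_q\le c_0\lambda$, and so $\tau_k\le c_0/\Lambda_q$.

Apply Claim 2 with $F=F'=F_q$, $M=[W^*]_k$ and $v=\mathbf 1$. It gives a separator $R+s[W^*]_k$ with $rank(R)\le q$, $|R|\le C$ and $0\le s\le Ck\lambda/q$. By (8), its weighted trace norm is at most

$$C\sqrt q+C\,\frac kq\,\sqrt k\,x\le C\sqrt k\,x^{1/3}.$$

Therefore $|\widetilde W|_*\le C\sqrt k\,x^{1/3}$. For $t=1$ this completes the step.

*The new iterate.* For $t>1$, let $P,Q$ project onto the complements of the first $2k$ left and right singular vectors of $W_{t-1}$. Then $W_t-PW_tQ$ has rank at most $4k$. The matrices $PA$ and $BQ$ have operator norm at most $\sqrt2$, so $|PW_tQ|_*\le2|\widetilde W|_*$. Thus $W_t\in\mathcal L_{q_t}$ with $q_t\le Ckx^{2/3}$. □

### 3.2. Tangent correction algorithm

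The matrix $W_{t_N}$ may have high rank, and its truncation may misclassify training examples. The second stage repairs this. For $M\ne0$, split any matrix $D$ into $D_\parallel$, a multiple of $M$, and $D_\perp$, orthogonal to $M$. Define

$$|D|_M^2=|D_\perp|^2+\lambda^{-2}|D_\parallel|^2 .$$

Start with $V_0=W_{t_N}$, and write $M_j=[V_j]_k$ throughout.

1. Let $V_1$ be the separator of smallest Frobenius norm in $T(M_0)$.
2. For $j=1,\dots,t_N-1$, let $V_{j+1}$ minimize $|V-M_j|_{M_j}$ over the separators $V\in T(M_j)$.
3. Return the smallest positive multiple of $M_{t_N}$ that is a separator.

If some $M_j$ has rank below $k$, or some step has no solution, return nothing.

**Theorem 3** (Exact rank and nearly optimal margin)**.** *There is a constant $c>0$ for which the following holds. Assume that*

$$\tau_k\le c\,\frac{kp}N\qquad\text{and}\qquad\eta:=\frac{kp}{N\sigma_k}\le c .\tag{9}$$

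*Then no separator has rank below $k$, and the algorithm returns a separator of rank $k$. Its norm is at most $1+C\eta$ times the optimum of Problem 1.*

**Proof:** Since $\sigma_k\le1$, the hypothesis makes $\lambda$ large. Call a separator *close* if it satisfies (6), with one fixed constant. By Theorem 2, $V_0$ is close. By Theorem 1, so is every separator of rank at most $2k$.

A close separator $W$ has $|W|\ge a\ge\lambda/C$. Since $|W-[W]_k|\le|W-a[W^*]_k|$, both $W/a$ and $[W]_k/a$ lie within $C/\lambda$ of $[W^*]_k$. Their $k$-th singular values are therefore at least $\sigma_k(1-C\eta)\ge\sigma_k/2$. In particular, no separator has rank below $k$.

*Nearby tangent spaces.* Let $Y$ and $M$ have rank $k$, let $\delta=|Y-M|$, and let $s$ be the $k$-th singular value of $Y$. Let $P,Q$ be the projections defining $T(M)$, and let $Y^+$ be the pseudoinverse of $Y$. We have $PY=P(Y-M)$, $YQ=(Y-M)Q$ and $Y=YY^+Y$. Consequently,

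$$|PYQ|\le\delta^2/s,\qquad|PEQ|\le2(\delta/s)|E|\quad\text{for }E\in T(Y).\tag{10}$$

For the second inequality, write $E=YY^+E+(I-YY^+)EY^+Y$.

*Corrections in the tangent space.* Let $W$ be close and $M=[W]_k$. We claim that for every $v\in\mathbb R^N$ there is $D\in T(M)$ with

$$Z(D)\ge v,\qquad|D|_M\le C\|v\|_k,\qquad|D|\le C\lambda\|v\|_k .\tag{11}$$

Apply (10) to $[W^*]_k$ and $M/a$. For small $\eta$, the subspaces $F=T([W^*]_k)$ and $F'=T(M)$ satisfy the hypothesis of Claim 2 with $q=k$. So does the matrix $M'=P_{F'}[W^*]_k$, because

$$|M'-W^*|\le\tau_k+C\eta/\lambda\le c_0/\lambda .$$

Claim 2 gives $D=R+C_0\lambda\|v\|_kM'\in T(M)$ with $Z(D)\ge v$. Since $|M'-M/a|\le C/\lambda$, we have $|M'|_M\le C/\lambda$. Together with $|D|\le\lambda|D|_M$, this proves (11).

Taking $v=\mathbf 1$ shows that $T(M)$ contains a separator of norm at most $C\lambda$. By induction, all programs in steps 1 and 2 are feasible, and their solutions have rank at most $2k$ and are close. Moreover, $|V_1|\le C\lambda$.

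*Quadratic convergence.* Put $a_j=\langle V_j,W^*\rangle$ and $E_j=V_j-M_j$. In the singular bases of $M_j$, write

$$V_{j+1}=\begin{pmatrix}J_{11}&J_{12}\\J_{21}&0\end{pmatrix},\qquad J_{11}\in\mathbb R^{k\times k}.$$

The matrices $V_{j+1}/a_{j+1}$ and $M_j/a_j$ differ by at most $C/\lambda$. So the smallest singular value of $J_{11}$ is at least $a_{j+1}\sigma_k/4\ge1/(C\eta)$. Replacing the zero block by $J_{21}J_{11}^{-1}J_{12}$ gives a matrix of rank $k$. Hence

$$|E_{j+1}|\le C\eta\,|J_{12}|\,|J_{21}| .\tag{12}$$

For $j=0$, both off-diagonal blocks have norm at most $Ca_1/\lambda\le C$. Thus $|E_1|\le C\eta$.

For $j\ge1$, the matrix $E_j$ has rank at most $k$, so $\|Z(E_j)\|_k\le C|E_j|$ by Claim 1. Apply (11) with $v=Z(E_j)$. Then $M_j+D=V_j+(D-E_j)$ is a separator in $T(M_j)$, and the optimality of $V_{j+1}$ gives

$$|V_{j+1}-M_j|_{M_j}\le C|E_j| .\tag{13}$$

The off-diagonal blocks are orthogonal to $M_j$, so (13) bounds their norms by $C|E_j|$. Then (12) gives $|E_{j+1}|\le C\eta|E_j|^2$. For small $\eta$ it follows that

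$$|E_j|\le(C\eta)^{2^j-1},\qquad\sum_{j\ge1}|E_j|\le C\eta,\qquad|E_{t_N}|\le C\eta/N .$$

Since $|X_i|\le CN$, all margins of $M_{t_N}$, with the offset of $V_{t_N}$, are at least $1-C\eta$. So step 3 returns a separator of rank $k$ and norm at most $|M_{t_N}|/(1-C\eta)$. By (13), $|V_{j+1}|\le|V_j|+C\lambda|E_j|$ for $j\ge1$. As $|V_1|\ge\lambda/C$, the returned norm is at most $(1+C\eta)|V_1|$.

*Comparison with the optimum.* Let $W$ be any separator of rank $k$, and put $a=\langle W,W^*\rangle$. It is close. Let $P,Q$ define $T(M_0)$. Applying (10) to $W/a$ and $M_0/a_0$ gives $|PWQ|\le C\eta a/\lambda$.

Apply (11) with $v=Z(PWQ)$. Then $W-PWQ+D$ is a separator in $T(M_0)$, and its norm is at most $|W|+C\eta a$. Therefore $|V_1|\le(1+C\eta)|W|$. □

## 4. Low-Rank selection SVM

We now drop the assumption that $k$ is known, and turn to the hard-margin form of the second problem of [20].

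**Problem 2** (Low-rank selection SVM)**.** *Find a separator of minimum rank.*

### 4.1. Rank selection algorithm

For each $k=1,\dots,n$:

1. Run the algorithm of Sec. 3.1, and put $M=[W_{t_N}]_k$.
2. Run the algorithm of Sec. 3.2, and record its output if there is one.
3. By linear programming, find the least $q\in\{1,\dots,n\}$ for which $\mathbb RM+F_q$ contains a separator, and record that separator.

Return a recorded separator $\widehat W$ of smallest rank. The algorithm has no tuning parameters and uses no validation set.

Let $\mathrm{OPT}$ be the optimum of Problem 2, and let $k^*$ be the least $k\ge1$ with $\tau_k\le kp/N$.

**Theorem 4** (Low-rank selection)**.** *For every target, the following hold with probability at least $1-Ce^{-c(n+m)}$.*

*(a) If some $k$ satisfies (9), then $rank(\widehat W)=\mathrm{OPT}=k$. In particular, this holds when $W^*$ has rank $k$ and $\sigma_k\ge Ck(n+m)/N$.*

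*(b) In all cases, $ck^*\le\mathrm{OPT}\le rank(\widehat W)\le Ck^*$.*

*(c) In all cases, the error of $\widehat W$ is at most*

$$C\min_{k\ge1}\left(\tau_k+\frac{k(n+m)}N\right).$$

**Proof:** Part (a) follows from Theorem 3.

For the upper bound in (b), consider step 3 with $k=k^*$ and $\lambda=N/(kp)$. The separator recorded there has rank at most $k+q$, so it suffices to show that some $q\le Ck$ is feasible. The value $q=n$ is feasible almost surely, since a multiple of $W^*$ is a separator. We may therefore assume that the values of $q$ below are at most $n$.

If $\lambda$ is bounded by a constant, take $q=\lceil N/m\rceil\le Ck$. The images have a density, so their restrictions to the first $q$ rows are almost surely linearly independent. Hence $F_q$ contains a separator.

If $\lambda$ is large, (6) gives $|M/a-W^*|\le K/\lambda$ for a constant $K\ge1$. Take $q=\lceil Kk/c_0\rceil$, so that $K/\lambda\le c_0/\Lambda_q$. Claim 2, applied to $M/a$ with $F=F'=F_q$ and $v=\mathbf 1$, gives a separator in $\mathbb RM+F_q$.

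For the lower bound, put $r=\mathrm{OPT}$. Both labels occur, so $r\ge1$. If $r>c_1N/p$, then $k^*\le\lceil N/p\rceil\le Cr$. Otherwise Theorem 1, applied to a separator $W$ of rank $r$, gives

$$\tau_r\le|W/a-W^*|\le Crp/N .$$

Since $\tau_k$ is non-increasing, $k^*\le\lceil C\rceil r$.

For (c), part (b) and Theorem 1 bound the error by $Ck^*p/N$. This bound is trivial when the rank is outside the range of that theorem. It remains to check that $k^*p/N\le\tau_k+kp/N$ for all $k\ge1$. This is clear for $k\ge k^*$. For $k<k^*$ it follows from $\tau_k\ge\tau_{k^*-1}>(k^*-1)p/N$. □

### 4.2. Optimality

The rate in (c) cannot be improved, even with unlimited computation. Long [12] proved that learning homogeneous halfspaces in $\mathbb R^D$ to error $\epsilon$, under the uniform distribution on the sphere, requires $\Omega(D/\epsilon)$ examples. Take $S=0$, $b^*=0$ and $W^*\in F_k$. These targets have rank at most $k$, and learning them is that problem with $D=km\ge k(n+m)/2$.

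The threshold in (a) is also tight up to a constant. Suppose that $W^*$ has rank $k\ge2$, with $\sigma_{k-1}\ge Ckp/N$ and $\sigma_k\le ckp/N$. Then (9) holds with $k-1$ in place of $k$, and the sample has a separator of rank $k-1$. So $k(n+m)/N$ is the scale at which the last singular value begins to affect the optimum of Problem 2.

### 4.3. Comparison with the original weighting algorithm

Let $s_j$ be the singular values of the current solution. In its singular bases, the algorithm of [20] multiplies the diagonal entries of an image by $s_j+\theta$ and all other entries by $\theta$, where $\theta=s_1/10$. Up to a common factor, ours multiplies entry $(j,l)$ by $\sqrt{(s_j+\theta)(s_l+\theta)}$, where $\theta=s_{2k+1}$. The two rules have the same form on the diagonal. Ours acts on whole rows and columns, so it preserves the rank of a separator.

There are three further differences. Our first stage uses the trace norm, which is the matrix counterpart of the $\ell_1$ version of AROM. It recomputes the weights in the original coordinates and does not accumulate them. It is also followed by the tangent correction. Our theorems concern this variant, and we make no claim about the procedure of [20] exactly as published.

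## 5. Relation to 2D decompositions

Methods such as 2DPCA use the row and column covariances of the images to discard directions before training. Here the same covariances can be used to precondition the problem.

Let $A$ and $B$ be invertible. Then $W$ separates the images $X_i$ exactly when $A^{-\top}WB^{-\top}$ separates the images $AX_iB$. The two matrices have the same rank and define the same classifier. So Theorem 4 applies whenever $AXB$ satisfies our assumptions, for matrices $A,B$ that are known or computed from independent data. The singular values of the target are then measured in the new coordinates. For example, this covers Gaussian images with any known invertible row and column covariances, with constants independent of their condition numbers.

## 6. Conclusions

For sub-Gaussian images with Gaussian pixel noise, iterative weighting attains the generalization rate that the parameter count of a low-rank separator suggests. Followed by a tangent correction, it finds a separator of exactly minimum rank and nearly maximum margin, as soon as the singular values of the target exceed the statistical error by a constant factor. Without such a gap, it finds the minimum rank up to a constant factor.

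The analysis assumes that the labels are exactly linear in the observed image, and its constants depend on $\kappa$. Label noise, tensor data, and a first stage that uses only Euclidean SVMs are not covered.
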